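# Belief Propagation for Weighted Matching in Sparse Random Graphs: How Often It Converges, and How Fast

Claude

*Autonomous unpublished manuscript*

***Abstract*—Max-product belief propagation solves a weighted matching problem exactly when the linear programming (LP) relaxation has no fractional optimum. This criterion does not say how often the algorithm succeeds, how long it typically takes, or how much is lost when it fails. We answer all three questions for weighted $b$-matching on Erdős–Rényi graphs with fixed average degree and a fixed common capacity $b$. The weights are i.i.d., with finite mean and a bounded density that is positive on an interval starting at zero and vanishes elsewhere. The answers are given by one explicit integral operator, whose norm $\rho$ is less than one. The probability of convergence tends to a product over its eigenvalues, which lies strictly between 0 and 1. When max-product converges, it takes $(1+o(1))\log n/\log(1/\rho)$ iterations. Whether or not it converges, the number of edges on which it then differs from the optimal matching is bounded in probability. We give the limiting probability in closed form for exponential weights, and for uniform weights when $b=1$.**

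***Index Terms*—Belief propagation, correlation decay, linear programming, matching, random graphs.**

## I. Introduction

Weighted matching is one of the few problems for which the success of loopy belief propagation has an exact characterization. Sanghavi, Malioutov and Willsky [1] proved that max-product finds the optimal matching of a general graph if and only if the LP relaxation has no fractional optimum.

Their results leave the typical behavior of the algorithm open in three ways. First, a single half-integral odd cycle violates the criterion, and a large sparse graph can have exponentially many odd cycles. It is not clear that the criterion holds with appreciable probability. Second, their iteration bound is inversely proportional to the sharpness of the LP optimum. On a sparse random graph it is at least of order $n$, because some small component has two solutions whose weights differ by $O(1/n)$. Third, they give an example in which oscillation spreads from the fractional edges to the whole graph, so a failed run may say nothing.

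We settle these questions for the random graph $G(n,d/n)$, with $d$ and the capacity $b$ fixed. The weights are i.i.d. and satisfy Assumption A below: a bounded density, a finite mean, and a support that is an interval starting at zero. From these data we construct a self-adjoint operator $T$ with norm $\rho\in(0,1)$, and show the following.

- The numbers of fractional cycles of odd lengths $\ell$ are asymptotically independent Poisson variables with means $\operatorname{Tr}T^\ell/\ell$. The probability that max-product converges tends to an explicit $p\in(0,1)$ (Theorem 1).
- After $\gamma\log n/\log(1/\rho)$ iterations, the number of edges that have not settled on their optimal value is $n^{1-\gamma+o(1)}$ if $\gamma<1$. If $\gamma>1$, it is bounded in probability, and is zero with probability tending to $p$ (Theorem 2).
- On the limiting tree, the probability that the boundary can influence the root decays exponentially, at the exact rate $\rho$ (Theorem 3).

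For ordinary matching with uniform weights on $[0,1]$, for example,
$$p=\frac{4\sqrt q}{(1+q)^{3/2}\sqrt{2+dq}},\qquad\text{where } q=e^{-d(1+q)/2}.$$
This is about $0.72$ for $d=4$ and $0.22$ for $d=10$.

The proofs rest on one observation. A message can remain unsettled only if it starts a long walk on which the dual constraints of the LP can all hold with equality. We bound the number of such walks by powers of an operator close to $T$. The bound remains valid at depths where the graph no longer resembles a tree.

Section II discusses earlier work. Sections III and IV describe the model, the algorithm and the operator. Section V states and proves the main results. Section VI gives closed forms and an exact algorithm. The lemmas are proved in the Appendix.

## II. Related Work

One line of work treats arbitrary instances. Bayati, Shah and Sharma [2] proved that max-product solves bipartite matching when the optimum is unique. Sufficiency of the LP criterion for general graphs is due to [1] and [3], and necessity to [1]. The two directions were extended to other linear programs in [4] and [5]. Brunsch *et al.* [6] gave polynomial smoothed bounds on the number of iterations for bipartite matching.

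A second line treats random weights through local limits, following Aldous [7]. Salez and Shah [8] showed that a bounded number of iterations gives a near-optimal solution of the random assignment problem. Insensitivity to boundary conditions on the Poisson tree was proved for exponential weights in [9], and for a family including uniform weights by Wästlund [10]. Local convergence of the optimal matching for general weight laws is the subject of [11] and [12]. Lam and Sen [13] obtained exponential decay for exponential weights on locally tree-like graphs of bounded degree. These results describe a typical edge. They do not determine whether the algorithm is correct on every edge.

The counting identity in the proof of Lemma 1 is a form of the conservation law used in [10] and [11]. Our live walks are related in spirit to the "reasonable moves" of [10].

Odd cycles in random fractional matchings have also been studied by the nonrigorous replica and cavity methods [14]–[16]. Sums over cycles, and traces of operators like $T$, arise there as corrections to the optimal cost. To our knowledge, neither the limiting probability of convergence nor the order of the exact convergence time on $G(n,d/n)$ was previously known.

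## III. Random Weighted Matching and Its LP Relaxation

Given a graph with weights $w_e\ge0$ and integer capacities $b_v\ge1$, the relaxation of weighted $b$-matching is
$$\mathsf{LP}:\quad \max\sum_e w_ex_e\quad\text{s.t.}\quad\sum_{e\ni v}x_e\le b_v,\quad 0\le x_e\le1 .$$
Its integral points are the $b$-matchings. A vertex is *saturated* if its constraint holds with equality.

At an extreme point, the fractional edges have value $1/2$ and form disjoint odd cycles of saturated vertices. We call these the *fractional cycles*. To recall the reason, the columns of the fractional edges, restricted to saturated vertices, are linearly independent. Each saturated vertex meets either none or at least two of these edges. Counting forces disjoint cycles, and independence forces them to be odd.

Our random instance is $G=G(n,d/n)$, with $d>0$ fixed and all capacities equal to a fixed $b\ge1$.

*Assumption A:* The weights are i.i.d. with finite mean and a bounded density $f$. For some $0<\omega\le\infty$, the density is positive almost everywhere on $(0,\omega)$ and zero elsewhere.

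This assumption is in force throughout. It includes uniform, exponential, half-normal and log-normal weights. It excludes laws whose support has a gap or stays away from zero.

Almost surely the LP and the integer program have unique optima, both on $G$ and on every instance obtained by deleting edges and lowering capacities. We write $M^*$ for the optimal $b$-matching of $G$. "With high probability" (w.h.p.) means with probability tending to one.

## IV. Max-Product and Its Transfer Operator

Let $\max^{(j)}$ denote the $j$th largest entry of a list. It is $0$ if the list has fewer than $j$ entries, and $\infty$ if $j=0$. In node-to-node form [1, Sec. VII], max-product is the following algorithm.

- **(INIT)** Set $a^0_{u\to v}=0$.
- **(ITER)** Compute the *offers* and the new messages:
$$o^t_{k\to u}=(w_{ku}-a^t_{k\to u})_+,\qquad a^{t+1}_{u\to v}={\max}^{(b_u)}\{o^t_{k\to u}:k\in N(u)\setminus v\}.$$
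- **(ESTIM)** Set $\hat x^t_{uv}$ to $1$, $0$ or $?$ according as $w_{uv}$ is greater than, less than or equal to $a^t_{u\to v}+a^t_{v\to u}$.

We say that max-product *converges* if every estimate is eventually constant and in $\{0,1\}$. We use the following result.

*Fact 1 ([1, Theorems 3 and 4]):* Suppose LP has a unique optimum. Then max-product converges if and only if this optimum is integral, and in that case the estimates converge to it.

The update reverses order, so $a^0\le a^2\le\cdots\le a^3\le a^1$. Let $I^t_{u\to v}$ be the closed interval with endpoints $a^t_{u\to v}$ and $a^{t+1}_{u\to v}$. These intervals are nested.

The *Poisson tree* is the Galton–Watson tree with $\mathrm{Po}(d)$ offspring and independent weights of density $f$. Let $Z_t$ be the message that its root would send to a parent at time $t$. Lemma 1 below shows that $Z_t$ has a limit $Z$. With $w$ an independent weight, put
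$$\Lambda(y)=d\,P(w-Z>y),\qquad \kappa(y)=P\big(\mathrm{Po}(\Lambda(y))=b-1\big)\qquad(y\ge0),$$
and $\kappa(y)=0$ for $y<0$.

For a measurable $k$ with values in $[0,1]$, let $T[k]$ be the operator on $L^2(-1,\infty)$ with kernel
$$d\,\sqrt{k(x)}\;f(x+y)\,\sqrt{k(y)} .$$
It is self-adjoint. It is also Hilbert–Schmidt, since $\int(s+2)f(s)^2ds<\infty$. Set $T=T[\kappa]$ and $\rho=\|T\|$.

*Lemma 1:* The sequence $Z_t$ converges almost surely, and $0<\rho<1$.

## V. Main Results

All three theorems concern fixed $d$ and $b$, under Assumption A.

*Theorem 1:* For $\ell=3,5,\dots$, the numbers of fractional cycles of length $\ell$ in the LP optimum of $G$ converge jointly to independent Poisson variables with means $\operatorname{Tr}T^\ell/\ell$. The total number of fractional edges is bounded in probability. The probability that max-product converges tends to
$$p=\exp\Big(-\sum_{\ell=3,5,\dots}\frac{\operatorname{Tr}T^\ell}{\ell}\Big)=\prod_j e^{\lambda_j}\sqrt{\frac{1-\lambda_j}{1+\lambda_j}}\;\in(0,1),$$
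where the $\lambda_j$ are the eigenvalues of $T$.

Let $W_t$ be the set of edges $e$ such that $\hat x^s_e\ne\mathbf 1[e\in M^*]$ for some $s\ge t$. Put
$$\tau_n=\frac{\log n}{\log(1/\rho)} .$$

*Theorem 2:*

1) If $0<\gamma<1$, then $\log|W_{\gamma\tau_n}|/\log n\to1-\gamma$ in probability.
2) If $\gamma>1$, then $|W_{\gamma\tau_n}|$ is bounded in probability, and $P(W_{\gamma\tau_n}=\emptyset)\to p$.

In particular, conditional on convergence, the convergence time divided by $\tau_n$ tends to one in probability.

*Remark:* The set $W_t$ measures error against the integer optimum. Part 2 therefore says that max-product finds all but boundedly many edges of $M^*$ even when the relaxation is loose.

*Theorem 3:* On the Poisson tree, $P(Z_t\ne Z_{t+1})=\rho^{\,t+o(t)}$.

*Remark:* Any nonnegative messages imposed at depth $t+1$ produce a root message between $Z_t$ and $Z_{t+1}$. Theorem 3 thus gives correlation decay for arbitrary boundary conditions.

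### A. Windows and Live Walks

All walks are non-backtracking. A *path* is a walk with distinct vertices.

Let $u,v,u'$ be consecutive vertices of a walk. The other neighbors of $v$ are its *side neighbors*. Let $\alpha^t$ and $\beta^t$ be the $b_v$th and $(b_v-1)$th largest of their offers to $v$ at time $t$. The update rule says that
$$a^{t+1}_{v\to u}\ \text{ is the point of }[\alpha^t,\beta^t]\text{ nearest to }\ w_{vu'}-a^t_{u'\to v}.\tag{1}$$

Fix an even integer $r\ge2$, called the *level*. The *outer* and *inner windows* at this visit to $v$ are
$$J^+=[\alpha^{r+1},\beta^r],\qquad J^-=(\alpha^r,\beta^{r+1}).$$
The inner window may be empty. By monotonicity,
$$J^-\subseteq[\alpha^t,\beta^t]\subseteq J^+\quad\text{for all }t\ge r.\tag{2}$$
Outer windows shrink as $r$ grows. Both windows depend only on the walks of length at most $r+2$ that leave $v$ through a side neighbor.

*Definition:* A walk $v_0,\dots,v_\ell$ is *live* if there are numbers $y_i\ge0$ with
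$$y_{i-1}+y_i=w_{v_{i-1}v_i}\qquad(1\le i\le\ell)\tag{3}$$
such that $y_i$ lies in the outer window at $v_i$ for $0<i<\ell$. For a vertex set $B$, the walk is *$B$-live* if the window condition is required only when $v_i\notin B$.

Subwalks of live walks are live. The next two lemmas are deterministic and allow arbitrary capacities.

*Lemma 2:* If $t\ge r$ and $I^t_{u\to v}$ is not a single point, then a live walk of length $t-r$ starts at $u$, and its first step is not to $v$.

On an odd cycle $C$, the equations $y_u+y_v=w_{uv}$ have a unique solution $y^C$. Call $C$ *outer* if $y^C_v\in J^+$ at every vertex of $C$, and *inner* if $y^C_v\in J^-$ at every vertex.

*Lemma 3:* Suppose LP has a unique optimum. At every level, inner cycles are fractional, and fractional cycles are outer.

Now form the windows at the root of the Poisson tree, with its children as side neighbors. Define
$$\kappa_r^\pm(y)=P(y\in J^\pm),\qquad\tilde\kappa_r(y)=P\big(\operatorname{dist}(y,J^+)\le1/r\big).$$
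By Lemma 1 the offers converge almost surely. For fixed $y>0$, almost surely no limiting offer equals $y$, and the number exceeding $y$ is $\mathrm{Po}(\Lambda(y))$. All three functions therefore tend to $\kappa(y)$ for $y\ne0$. By dominated convergence,
$$T[\kappa_r^\pm]\to T\quad\text{and}\quad T[\tilde\kappa_r]\to T\quad\text{in Hilbert–Schmidt norm as }r\to\infty.\tag{4}$$

*Lemma 4:* Let $\sigma\in(\rho,1)$ and $A>0$. There are a level $r$ and a constant $C_0$ such that the following holds for large $n$. Let $H$ be a fixed graph on at most $2A\log n$ of the $n$ vertices. Let $\Gamma\subseteq H$ be a path of length $\ell\le A\log n$ whose interior vertices have degree two in $H$. Then
$$P(\Gamma\text{ is live}\mid H\subseteq G)\le C_0(\sigma/d)^\ell .$$
Also, in the Poisson tree, the expected number of live paths of length $\ell$ from the root is at most $C_0\sigma^\ell$ for every $\ell$.

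*Lemma 5:* Fix a level $r$ and an integer $L$. The numbers of outer cycles of odd lengths $\ell\le L$ in $G$ converge jointly to independent Poisson variables with means $\operatorname{Tr}T[\kappa_r^+]^\ell/\ell$. Their expectations converge to these means. The same holds for inner cycles, with $\kappa_r^-$.

Lemma 4 leads to a description of all live walks in $G$.

*Lemma 6:* Let $\sigma\in(\rho,1)$ and $\eta>0$, and put $t_n=\lceil(\log n+\log\log n)/\log(1/\sigma)\rceil$. Let $r$ be the level given by Lemma 4 with $A=2/\log(1/\sigma)$. There are constants $L$ and $K$ with the following property. Call a cycle *short* if its length is at most $L$, and let $B$ be the set of vertices within distance $r+2$ of a short cycle. For large $n$, with probability at least $1-\eta$:

1) $|B|\le K$, and each component of $G[B]$ contains exactly one cycle, which is short.
2) Every $B$-live walk that avoids $B$ is a live path of length less than $t_n$.
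3) Every $B$-live walk that meets $B$ consists of at most $K$ steps, then a walk in one component of $G[B]$, then at most $K$ steps.

### B. Proof of Theorem 1

By Lemma 3, the number of fractional cycles of each length lies between the numbers of inner and outer cycles. Apply Lemma 5 and let $r\to\infty$. By (4), both means tend to $\operatorname{Tr}T^\ell/\ell$. This gives the Poisson limit for any finite set of lengths.

A fractional cycle is outer, so going around it repeatedly gives arbitrarily long live walks. On the event of Lemma 6 this is possible only for a short cycle. Hence, for every $\eta$, there is an $L$ such that for large $n$ all fractional cycles have length at most $L$ with probability at least $1-\eta$.

The number of fractional edges is therefore bounded in probability, and the probability that there are none tends to $p$. Fact 1 identifies this with the probability of convergence.

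Finally, $\operatorname{Tr}T^\ell\le\|T\|_{\rm HS}^2\,\rho^{\ell-2}$, so $p>0$. The kernel is positive almost everywhere on $(0,\omega/2)^2$, so $\operatorname{Tr}T^3>0$ and $p<1$. The product formula follows by summing over $\ell$ for each eigenvalue. ∎

### C. Proof of Theorem 2

We first compare $G$ with an instance whose short cycles have been broken. We then treat runs that converge, and finally construct many slow edges.

*Lemma 7:* Let $G'$ be obtained from $G$ by deleting edges incident to a set $Q$ and lowering capacities in $Q$. Let $B$ be the set of vertices within distance $r+2$ of $Q$. Suppose $u\notin B$, and $a^t_{u\to v}$ differs between the two instances for some $t$ and $v$. Then a live walk of $G$ leads from $u$ to $B$.

*Step 1: Upper bounds on the error.* Fix $\sigma$ and $\eta$, and work on the event of Lemma 6. Let $F$ contain one edge from each short cycle.

For $F_1\subseteq F$, form a *pinned instance* $G'$ by deleting $F$ and lowering the capacity by one at each endpoint of an edge of $F_1$. Vertices whose capacity becomes zero are deleted. The $b$-matchings of $G'$ correspond to those of $G$ that meet $F$ exactly in $F_1$.

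Windows outside $B$ are the same in $G'$ and $G$. A live walk of $G'$ is therefore $B$-live in $G$. Since $G'[B]$ is a forest, Lemma 6 shows that such a walk has length less than $\max(t_n,3K+1)$, which is $t_n$ for large $n$.

By Lemma 3, $G'$ has no fractional cycle. By Lemma 2, its messages are constant from time $t_n+r$ on. Fact 1 now gives:
$$\text{from time }t_n+r\text{ on, max-product is correct on every pinned instance.}\tag{5}$$

Take $F_1=F\cap M^*$, so that the optimum of $G'$ is $M^*\setminus F$. Let $D$ be the set of edges with an endpoint within distance $K$ of $B$. A neighborhood of fixed radius around the short cycles has bounded expected size, so $|D|$ is bounded in probability.

By Lemmas 6 and 7, both messages on an edge outside $D$ agree in $G$ and $G'$ at all times. Hence
$$W_{t_n+r}\subseteq D.$$
If $\gamma>1$, we may choose $\sigma$ so close to $\rho$ that $\gamma\tau_n-t_n\to\infty$. As $\eta$ is arbitrary, $|W_{\gamma\tau_n}|$ is bounded in probability.

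Now let $\gamma<1$ and $t=\lceil\gamma\tau_n\rceil$. An edge of $W_t\setminus D$ is eventually correct, so one of its two intervals $I^t$ is not a point. By Lemmas 2 and 6, one of its endpoints starts a live path of length $t-r$. By Lemma 4 the expected number of such paths is at most $C_0n\sigma^{t-r}$.

The maximum degree is at most $\log n$ w.h.p. Markov's inequality therefore gives $|W_t|\le n\sigma^t\log^2n$ with probability at least $1-\eta-o(1)$. Letting $\sigma\downarrow\rho$ and $\eta\downarrow0$ proves the upper bound in part 1.

*Step 2: Runs that converge.* Let $\gamma>1$, with $\sigma$ chosen as above. If $W_{\gamma\tau_n}$ is empty, then max-product converges. By Theorem 1, it remains to show that the LP optimum is rarely integral while $W_{\gamma\tau_n}$ is nonempty.

We add two conditions to the event of Lemma 6. For suitable constants $K'$ and $r'\ge r$, each fails with probability at most $\eta$ for large $n$.

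- On every short even cycle, the largest weight is at most $K'$ times the absolute value of the alternating sum of the weights. A suitable $K'$ exists because that sum is almost surely nonzero and the expected number of short cycles is bounded.
- Every short odd cycle that is outer at level $r'$ is inner at level $r'$. A suitable $r'$ exists by Lemma 5 and (4).

Suppose the LP optimum is integral, and consider a walk that is live at level $r'$. It is also live at level $r$. If it meets $B$, all but at most $4K$ of its steps wind around one short cycle $C$.

If $C$ is even, each turn changes the value $y_i$ at the starting vertex by the same alternating sum. These values lie between zero and the largest weight on $C$. So the walk makes at most $K'$ full turns.

If $C$ is odd, then $y_i-y^C_{v_i}$ alternates in sign with constant absolute value. The values at two successive visits to a vertex $v$ therefore average to $y^C_v$. Windows are intervals, so three full turns would make $C$ outer at level $r'$. It would then be inner, and hence fractional, which is a contradiction.

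Thus, for large $n$, every walk that is live at level $r'$ has length less than $t_n$. By Lemma 2 all messages are constant from time $t_n+r'\le\gamma\tau_n$ on. By Fact 1 the estimates are then correct. This completes part 2.

*Step 3: The lower bound.* Fix a level $r$. Given a path $v_0,\dots,v_\ell$, solve (3) with $y_0=0$. Call the path *slow* if

- $v_0$ has degree one,
- $y_i$ lies in the inner window at $v_i$ for $0<i<\ell$, and
- $y_\ell\in I^r_{v_\ell\to v_{\ell-1}}$.

Projection onto an interval containing $y_i$ keeps a point weakly on the same side of $y_i$. So (1), (2) and downward induction give
$$y_i\in I^{\,r+\ell-i}_{v_i\to v_{i-1}}\qquad(1\le i\le\ell).\tag{6}$$
Here $y_1=w_{v_0v_1}$, and the leaf $v_0$ always sends zero. Of the estimates on $v_0v_1$ at times $r+\ell-1$ and $r+\ell$, one is therefore in $\{1,?\}$ and the other in $\{0,?\}$. At least one is wrong, so $v_0v_1\in W_\ell$.

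*Lemma 8:* On a slow path, $v_{i+1}$ is determined by $v_{i-1}$, $y_i$ and the ball of radius $r+2$ around $v_i$, for $0<i<\ell$. The probability $\pi_\ell$ that the root of the Poisson tree starts a slow path of length $\ell$ satisfies $\pi_\ell\sim c\,\|T[\kappa_r^-]\|^\ell$ for some $c>0$.

Take $\ell=\lceil\gamma\tau_n\rceil$ with $\gamma<1$, and a small $\epsilon>0$. Perform $\lfloor n^{1-\epsilon}\rfloor$ trials in $G$. Each starts at a vertex not seen before and searches for a slow path by the rule of Lemma 8, exposing only the balls it needs. A trial is abandoned if a vertex has more than $\log^2n$ children, or has an edge to a previously seen vertex other than its parent.

Each trial sees $(\log n)^{O(1)}$ vertices, so fewer than $n^{1-\epsilon/2}$ are seen in total. Given the tree explored in a trial, the probability of an unwanted edge to a seen vertex is $o(1)$. By the exploration estimate in the Appendix, each trial succeeds with conditional probability at least $\pi_\ell/2$.

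Successful trials give distinct edges of $W_\ell$. By (4), if $r$ is large and $\epsilon$ is small, then $n^{1-\epsilon}\pi_\ell$ is at least $n^{1-\gamma-2\epsilon}$ and tends to infinity. Comparison with a binomial variable gives $|W_\ell|\ge n^{1-\gamma-2\epsilon}/4$ w.h.p. This completes part 1. ∎

### D. Proof of Theorem 3

If $Z_t\ne Z_{t+1}$, Lemma 2 gives a live path of length $t-r$ from the root. By Lemma 4 this has probability $O(\sigma^t)$ for every $\sigma\in(\rho,1)$.

Conversely, on a slow path, (6) places $w_{v_0v_1}$ in the interval $I^{r+\ell-1}_{v_1\to v_0}$. This interval is independent of that weight, so almost surely it is not a point. Hence $P(Z_{r+\ell-1}\ne Z_{r+\ell})\ge\pi_\ell$. Lemma 8 and (4) give the matching lower bound. ∎

## VI. Closed Forms and an Exact Algorithm

### A. Exponential Weights

*Corollary 1:* Let $f(x)=e^{-x}$ for $x>0$, and let $\mu$ be the positive solution of $\mu^2=d\,E\min(b,\mathrm{Po}(\mu))$. Then
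$$\rho=\frac{b\,P(\mathrm{Po}(\mu)>b)}{E\min(b,\mathrm{Po}(\mu))},\qquad p=e^{\rho}\sqrt{\frac{1-\rho}{1+\rho}}.$$
For $b=1$ this gives $\rho=1-\mu/(e^\mu-1)$.

*Proof:* Here $\Lambda(y)=\mu e^{-y}$ with $\mu=d\,Ee^{-Z}$. For $0<s\le\mu$ we have $P(\mu e^{-Z}\ge s)=P(\mathrm{Po}(s)\le b-1)$. Integrating over $s$ gives $\mu^2/d=E\min(b,\mathrm{Po}(\mu))$. The right side is concave in $\mu$ and vanishes at zero, so the positive solution is unique.

The operator $T$ has rank one, with eigenvalue
$$d\int_0^\infty e^{-2y}\kappa(y)\,dy=\frac d{\mu^2}\int_0^\mu s\,P(\mathrm{Po}(s)=b-1)\,ds=\frac{db}{\mu^2}P(\mathrm{Po}(\mu)>b).\qquad∎$$

### B. Uniform Weights

*Corollary 2:* Let $b=1$ and let the weights be uniform on $[0,1]$. With $q=e^{-d(1+q)/2}$,
$$p=\frac{4\sqrt q}{(1+q)^{3/2}\sqrt{2+dq}}.$$
In particular, $p\sim2\sqrt2\,e^{-d/4}$ as $d\to\infty$.

*Proof:* On $[0,1]$ we have $\kappa(x)=e^{-\Lambda(x)}=P(Z\le x)$. Hence $\kappa(1)=1$ and $\kappa'(x)=d\,\kappa(x)\kappa(1-x)$. Put $q=\kappa(0)$. Then $\kappa(x)+\kappa(1-x)=1+q$, and $\log(\kappa(x)/\kappa(1-x))$ has derivative $d(1+q)$. This gives the equation for $q$.

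For $s\in[\frac12,1]$ and $z=\pm1$, define, with cyclic indices,
$$c_\ell(s)=d^\ell\int_{[1-s,s]^\ell}\prod_{i=1}^\ell\kappa(y_i)\mathbf 1[y_i+y_{i+1}<1]\,dy,\qquad S_z(s)=\sum_{\ell\ge1}\frac{z^\ell c_\ell(s)}{\ell}.$$
Thus $c_\ell(1)=\operatorname{Tr}T^\ell$ for $\ell\ge2$, and $c_1(1)=d\int_0^{1/2}\kappa=\log(2/(1+q))$.

Differentiate in $s$. A coordinate equal to $s$ contributes nothing, while a coordinate equal to $1-s$ satisfies its constraints automatically. Therefore
$$S_z'(s)=zd\,\kappa(1-s)\,g_s(1-s),$$
where $g_s$ is the Neumann series solution on $[1-s,s]$ of
$$g_s(x)=1+zd\int_{1-s}^{1-x}\kappa(y)g_s(y)\,dy.$$
Since $\rho<1$, these series converge uniformly and the solution is unique.

Suppose $g$ is positive on $[\frac12,1]$ and satisfies $g'(x)=-zd\,\kappa(1-x)g(1-x)$ on $[0,1]$. Integration shows that $g_s=g/g(s)$. So $S_z'=-g'/g$, and $S_z(1)=\log(g(\frac12)/g(1))$.

Direct substitution shows that we may take
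$$g(x)=\kappa(1-x)\quad(z=1),\qquad g(x)=1+d(x-\tfrac12)\kappa(1-x)\quad(z=-1).$$
Hence $S_1(1)=\log((1+q)/(2q))$ and $S_{-1}(1)=-\log(1+dq/2)$. Substituting into $\log p=c_1(1)-\frac12(S_1(1)-S_{-1}(1))$ gives the result. ∎

### C. Exact Optimization

*Corollary 3:* Under Assumption A, fix $\eta>0$ and $\gamma>1$. For large $n$, with probability at least $1-\eta$, the optimum $M^*$ is found by a bounded number of max-product runs of $\lceil\gamma\tau_n\rceil$ iterations each. These runs use $O(n\log n)$ arithmetic operations.

*Proof:* On the event of Lemma 6, applied with $\eta/2$, there are at most $2^K$ pinned instances. By (5), max-product solves each of them. Add the edges of $F_1$ to each output and keep the heaviest result. One iteration costs $O(n)$ operations w.h.p. ∎

## Appendix

We repeatedly use the Mecke formula [17]. In our setting it says that, when we sum over a chosen child in the Poisson tree, we gain a factor $d$ and the remaining children keep their original law.

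*Proof of Lemma 1:* Let $Z^-\le Z^+$ be the limits along even and odd times. They are finite and lie in $[0,\omega]$. The value $Z^\pm$ at the root is the $b$th largest of the numbers $(w_k-Z_k^\mp)_+$ over its children $k$.

Count the children for which $w_k-Z_k^-$ is positive and among the $b$ largest. Ties have probability zero. The Mecke formula gives
$$E\min\big(b,\mathrm{Po}(d\,P(w>Z^-))\big)=d\,P(w>Y^-+Y^+),$$
where $w,Y^-,Y^+$ are independent and $Y^\pm$ has the law of $Z^\pm$.

The same identity holds with $Z^+$ on the left. Since $E\min(b,\mathrm{Po}(s))$ is strictly increasing in $s$, we get $P(w>Z^-)=P(w>Z^+)$. The distribution function of $w$ is strictly increasing on $[0,\omega]$, so $Z^-=Z^+$ almost surely.

For $y\ge0$ we now have $P(Z\le y)=P(\mathrm{Po}(\Lambda(y))\le b-1)$. Thus $Z$ has an atom $q_0>0$ at zero, and density $\kappa h$ on $(0,\infty)$, where $h(y)=-\Lambda'(y)=d\,Ef(y+Z)$. The function $h$ is bounded and integrable, so $\phi=\sqrt\kappa\,h$ lies in $L^2$. Writing out the expectation that defines $h$ gives
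$$\phi=T\phi+dq_0\sqrt\kappa\,f.$$

The atom at zero makes $\Lambda$, and hence $\kappa$, positive on $(0,\omega)$. So $\rho>0$. Since $T$ is compact and self-adjoint with a nonnegative kernel, it has an eigenfunction $\psi\ge0$ with eigenvalue $\rho$. This function is supported in $(0,\omega)$. Therefore
$$(1-\rho)\langle\psi,\phi\rangle=dq_0\langle\psi,\sqrt\kappa f\rangle>0,$$
and $\rho<1$. ∎

*Proof of Lemma 2:* Run the algorithm from the initial messages $\theta a^1$, where $0\le\theta\le1$, and call the result $a^s(\theta)$. Then $a^s(0)=a^s$, $a^s(1)=a^{s+1}$ and $a^s(\theta)\in I^s$. All messages are continuous and piecewise linear in $\theta$.

The message $a^t_{u\to v}(\theta)$ is not constant. Choose an open interval on which it has nonzero slope. Shrink the interval so that every message at times $1,\dots,t$ is linear on it, and is identically equal either to zero or to a weight minus one incoming message.

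A message with nonzero slope is of the second kind, and that incoming message also has nonzero slope. Tracing backwards gives a walk $u=v_0,v_1,\dots,v_t$ with $v_1\ne v$.

Fix $\theta$ in the interval. Put $v_{-1}=v$ and $y_i=a^{t-i}_{v_i\to v_{i-1}}(\theta)$. These values satisfy (3). For $0<i<t-r$, the side messages used to compute $y_i$ lie in their intervals $I^r$. By (1), $y_i$ lies in the outer window. So $v_0,\dots,v_{t-r}$ is live. ∎

*Proof of Lemma 3:* Let $x$ be the optimum and let $z_v\ge0$ be optimal dual prices. By complementary slackness:

- $z_v>0$ implies that $v$ is saturated;
- $x_{uv}>0$ implies $w_{uv}\ge z_u+z_v$;
- $x_{uv}<1$ implies $w_{uv}\le z_u+z_v$.

We claim the following form of the odd–even bounds of [1]:
$$\begin{aligned}t\text{ even},\ x_{kv}>0&\ \Longrightarrow\ a^t_{k\to v}\le z_k\ \text{ and }\ o^t_{k\to v}\ge z_v,\\ t\text{ odd},\ x_{kv}<1&\ \Longrightarrow\ a^t_{k\to v}\ge z_k\ \text{ and }\ o^t_{k\to v}\le z_v.\end{aligned}\tag{7}$$
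In each line the bound on the offer follows from the bound on the message. We prove the latter by induction, the case $t=0$ being clear.

Let $t$ be odd and $x_{kv}<1$. We may assume $z_k>0$. Then $k$ is saturated, so at least $b_k$ other edges at $k$ have $x>0$. Their offers at time $t-1$ are at least $z_k$, as required. Now let $t$ be even and $x_{kv}>0$. At most $b_k-1$ other edges at $k$ have $x=1$, and all the remaining offers are at most $z_k$. This proves (7).

On a fractional cycle $C$ we have $z=y^C$. Each vertex $v$ of $C$ has $b_v-1$ side edges with $x=1$, and its other side edges have $x=0$. By (7), $\alpha^{r+1}\le z_v\le\beta^r$. So $C$ is outer.

Conversely, let $C$ be inner. Put $\delta_v=z_v-y^C_v$, and let $m_v$ be the total mass of $x$ on the two edges of $C$ at $v$.

If $\delta_v\ge0$, then $z_v>\alpha^r\ge0$. So $v$ is saturated, and by (7) at most $b_v-1$ side edges have $x>0$. Hence $m_v\ge1$. If $\delta_v\le0$, then $z_v<\beta^{r+1}$. By (7) at least $b_v-1$ side edges have $x=1$, so $m_v\le1$. Consequently
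$$0\le\sum_{v\in C}\delta_v(m_v-1)=\sum_{uv\in C}(\delta_u+\delta_v)(x_{uv}-\tfrac12)=-\tfrac12\sum_{uv\in C}|\delta_u+\delta_v|,$$
where the last equality is complementary slackness. Since $C$ is odd, $\delta=0$. Both inequalities for $m_v$ now apply, so $m_v=1$ throughout. This forces $x=1/2$ on $C$. ∎

*Exploration estimate:* To *process* a vertex is to expose its edges to the vertices not yet seen, which become its children. Suppose at most $n^{1-\epsilon}$ vertices have been seen, where $0<\epsilon<1$. For $j\le\log^2n$, the probability of $j$ children is
$$\big(1+O(n^{-\epsilon}\log^4n)\big)e^{-d}d^j/j!.$$

Consider an adaptive exploration that processes $(\log n)^{O(1)}$ vertices and stops if one has more than $\log^2n$ children. Uniformly over the outcomes that do not stop in this way, the likelihood is $1+o(1)$ times the likelihood in independent Poisson trees. In both models, the probability of stopping in this way is smaller than any inverse power of $n$.

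*Proof of Lemma 4:* Choose $\sigma'\in(\rho,\sigma)$. By (4), choose $r$ with $\|T[\tilde\kappa_r]\|\le\sigma'$. Let $m$ be a constant, to be fixed below. We may assume $\ell\ge2$.

First consider an idealized path. Its interior windows are independent copies of the tree window $J^+$, independent of the path weights. At a prescribed set of at most $2m$ *exempt* positions, the window is replaced by $[0,\infty)$.

If $(y_i)$ witnesses that the path is live, then $(y_i+(-1)^is)$ solves (3) for every $s$. For $|s|\le1/r$, its coordinates exceed $-1$ and lie within $1/r$ of their windows. Integrate over the initial value $y_0$, and change variables from $y_0$ and the weights to $y_0,\dots,y_\ell$. The Jacobian is one, so
$$P(\text{live})\le\frac r2\int_{(-1,\infty)^{\ell+1}}\prod_{i=1}^{\ell}f(y_{i-1}+y_i)\prod_{i=1}^{\ell-1}k_i(y_i)\,dy,$$
where $k_i=1$ at exempt positions and $k_i=\tilde\kappa_r$ elsewhere.

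Integrating out $y_0$ or $y_\ell$ produces the function $P(w>y-1)$, which lies in $L^2(-1,\infty)$. What remains is $d^{-(\ell-2)}$ times an inner product involving $\ell-2$ operators. All but at most $4m$ of them equal $T[\tilde\kappa_r]$, and the others have norm at most $\|T[1]\|$. Thus
$$P(\text{live})\le C_1(\sigma'/d)^\ell.\tag{8}$$
With no exempt positions, (8) and the Mecke formula give the assertion about the tree.

Now condition on $H\subseteq G$. Mark all vertices of $H$ as seen and explore breadth-first from them to depth $r+2$. This produces a forest with one tree at each vertex of $H$. The exploration estimate applies, and the forest is independent of the weights of $\Gamma$.

Call an edge *extra* if it joins two seen vertices and belongs neither to $H$ nor to the forest. Given a forest of size $(\log n)^{O(1)}$, the probability of at least $m$ extra edges is at most $n^{-m+o(1)}$. If the tree at an interior vertex of $\Gamma$ contains no endpoint of an extra edge, then its window in $G$ equals the window computed from that tree.

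With fewer than $m$ extra edges, at most $2m$ positions are affected. A union bound over these positions, together with (8), gives
$$P(\Gamma\text{ is live}\mid H\subseteq G)\le2C_1(\ell+1)^{2m}(\sigma'/d)^\ell+n^{-m+o(1)}.$$
Choose $m$ so large that the last term is at most $(\sigma/d)^\ell$ for all $\ell\le A\log n$. The polynomial factor is absorbed because $\sigma'<\sigma$. ∎

*Proof of Lemma 5:* The expected number of $\ell$-cycles tends to $d^\ell/(2\ell)$. Condition on the presence of a fixed number of disjoint cycles, and explore around them as above. W.h.p. there is no extra edge, so their windows are asymptotically independent tree windows.

On an odd cycle, the map from $y^C$ to the weights has Jacobian $2$. The probability that the cycle is outer therefore tends to
$$2\int\prod_{i=1}^\ell f(y_i+y_{i+1})\kappa_r^+(y_i)\,dy=2d^{-\ell}\operatorname{Tr}T[\kappa_r^+]^\ell,$$
with cyclic indices. A union of distinct cycles that are not all disjoint has more edges than vertices, so such unions contribute $O(1/n)$ to each joint factorial moment. These moments thus converge to those of the stated Poisson variables. Inner cycles are treated in the same way. ∎

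*Proof of Lemma 6:* W.h.p. no subgraph of a given bounded size has more edges than vertices. This gives the structure of $G[B]$ in part 1. The expectation of $|B|$ is bounded, which gives the size bound for large $K$.

We use Lemma 4 to exclude four kinds of live path. After the first has been excluded, only lengths $\ell<t_n$ need be considered.

(a) *Paths of length $t_n$.* Their expected number is at most $C_0n\sigma^{t_n}=o(1)$.

(b) *Paths of length at least $L$ with adjacent endpoints.* Take $H$ to be the resulting cycle. The expected number is at most $C_0d\sum_{\ell\ge L}\sigma^\ell$. Fix $L\ge3$ so that this is less than $\eta/4$.

(c) *Paths of length at least two with both ends in $B$ and interior outside $B$.* Form $H$ by adding, at each end, a shortest route to a short cycle together with that cycle. The added part lies in $B$ and has bounded size. The graph $H$ is connected and has at least two cycles, so it has more edges than vertices. The expected number is therefore $O(n^{-1}\sum_\ell\sigma^\ell)=o(1)$.

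(d) *Paths of length $K$ with one end in $B$ and all other vertices outside $B$.* The same construction at one end gives a graph $H$ with as many edges as vertices. The expected number is $O(\sigma^K)$. Choose $K$ so that this and $P(|B|>K)$ are each less than $\eta/4$.

Assume that none of these paths exists, and consider a $B$-live walk. A stretch outside $B$ cannot repeat a vertex: a shortest repetition would be a cycle that is not short, contrary to (b). Together with (a), this proves part 2.

The walk also cannot leave $B$ and return. A return to a different vertex is excluded by (c), and a return to the same vertex by (b). Its visits to $B$ are therefore consecutive, and (d) bounds the portions before and after them. This proves part 3. ∎

*Proof of Lemma 7:* Write $a$ and $a'$ for the messages in $G$ and $G'$. Define $a^s(\theta)$ as follows. Messages from $B$ to its complement are prescribed to be $(1-\theta)a^s+\theta a'^s$. Messages sent by vertices outside $B$ start at zero and follow the update rule. The choices $\theta=0$ and $\theta=1$ reproduce the two instances.

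For $s\le r+1$, a message received outside $B$ does not depend on the changes at $Q$. It is therefore equal to $a^s$ for every $\theta$. The update maps the intervals $I^r$ into themselves, so these messages lie in $I^r$ for all $s\ge r$.

By hypothesis, $a^t_{u\to v}(\theta)$ is not constant. Trace a nonzero slope backwards as in Lemma 2. No message received outside $B$ has nonzero slope at a time $s\le r+1$, so the trace reaches a vertex of $B$ before the time drops to $r+1$. At every interior vertex of the resulting walk, the value lies in the outer window. The walk is therefore live. ∎

*Proof of Lemma 8:* By (6), the neighbor $k=v_{i+1}$ of $v_i$ satisfies
$$w_{kv_i}-a^{r+1}_{k\to v_i}\le y_i\le w_{kv_i}-a^r_{k\to v_i}.\tag{9}$$
Since $y_i\in J^-$, at most $b-1$ side neighbors have an offer of at least $y_i$ at time $r$. At least $b-1$ have an offer greater than $y_i$ at time $r+1$. Offers at time $r+1$ are no larger than at time $r$, so these are the same neighbors. Hence no side neighbor satisfies (9), and (9) determines $v_{i+1}$.

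The root thus starts at most one slow path of length $\ell$, and $\pi_\ell$ is the expected number of such paths. Put $S=T[\kappa_r^-]$ and $\chi(y)=P(Z_r\le y\le Z_{r+1})$. For $\ell\ge2$, the Mecke formula gives
$$\pi_\ell=e^{-d}\langle\phi_1,S^{\ell-2}\phi_2\rangle,$$
where
$$\phi_1=d\sqrt{\kappa_r^-}\,f,\qquad\phi_2(x)=d\sqrt{\kappa_r^-(x)}\int f(x+y)\chi(y)\,dy.$$
Both functions are nonnegative and lie in $L^2(0,\omega)$. We check that neither is zero.

First, $\kappa_r^-(y)>0$ for $0<y<\omega$, because the root may have exactly $b-1$ children, all of them leaves joined by weights exceeding $y$.

Second, $P(Z_t\ne Z_{t+1})>0$ for all $t$. This is clear for $t=0$. If it holds for $t$, then the ordering of $Z_t$ and $Z_{t+1}$ and Assumption A give $P(w>Z_t)\ne P(w>Z_{t+1})$. It follows that $P(Z_{t+1}=0)\ne P(Z_{t+2}=0)$. Hence $\chi$ is positive on a subset of $(0,\omega)$ of positive measure, and $\phi_2\ne0$.

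Finally, the kernel of $S^2$ is positive almost everywhere on $(0,\omega)^2$. By the Perron–Frobenius theorem for such operators [18, Theorem XIII.43], $\|S\|^2$ is a simple eigenvalue of $S^2$ with a unit eigenfunction $\psi$ that is positive almost everywhere. Thus $S\psi=\|S\|\psi$, and $-\|S\|$ is not an eigenvalue of $S$. Since $S$ is compact,
$$\langle\phi_1,S^j\phi_2\rangle\sim\|S\|^j\langle\phi_1,\psi\rangle\langle\psi,\phi_2\rangle,$$
and the constant is positive. ∎
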